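# Batch by Batch: A Short Proof of the Quantile Leakage Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verification tool Quantile of Hadžić, Cassiers, Primas, Mangard and Bloem rests on a confidence bound for the conditional mutual information between a secret and an intermediate value of a masked circuit. The published proof splits the estimation error into six terms, computes the sensitivity of the empirical entropy to a single sample, and invokes McDiarmid's inequality and a bias bound of Paninski.

We give a short, self-contained proof that needs no six-term decomposition, no sensitivity computation and no McDiarmid inequality. It treats the entropy of a whole batch of samples as one bounded random variable. The proof covers every finite domain with at least two elements and every error probability $0<\delta<1$. It yields a slightly narrower interval under weaker hypotheses: the batches must be independent, but the samples inside a batch need only be pairwise independent given the conditioning value.

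**Keywords:** Side-channel evaluation · Mutual information · Confidence bounds

## 1 Introduction

A device that runs a cipher can reveal its key through its power consumption. Masking counters this by randomizing the intermediate values of the computation. When a design saves on randomness, an intermediate value $X$ may still depend slightly on the secret $S$. An evaluator then wants to know the size of this dependence given the public data $D$, that is, the mutual information $\mathrm I(X;S|D)$.

**Sampling-based bounds.** Hadžić et al. [HCP+24] estimate this quantity by simulation. They draw a value of $D$, or of $(S,D)$, simulate a *batch* of values of $X$ with that value held fixed, and record the empirical entropy of the batch. Their estimate is the difference between the average entropies of the two kinds of batches. Their main theorem [HCP+24, Theorem 1], whose symmetric case is their Corollary 1, turns the estimate into upper and lower confidence bounds.

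**Two levels of randomness.** The original proof controls the randomness of the conditioning value and the randomness inside a batch separately. Most of its effort goes into the second. This effort can be avoided. The only fact used at the first level is that a true entropy lies between $0$ and $\log_2|\mathcal X|$. An empirical entropy lies in the same interval, so this fact controls both levels at once.

**Contributions.** We build a complete proof on this observation.

- We prove the main theorem of [HCP+24] for all four of its sample-size parameters and with its strict inequalities. We assume $2\le|\mathcal X|<\infty$, $0<\delta<1$ and independent batches, all of which are implicit in the original. No concentration inequality or bias bound is assumed: both are proved in a few lines.
- The proof removes two of the four terms in the original variance parameter. It also drops the uniformity of $S$ and $D$, and needs only conditional pairwise independence inside a batch.

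The two inequalities that we use are classical and are due to Hoeffding [Hoe63] and Paninski [Pan03]. Our contribution is the direct route from them to the theorem.

Section 2 fixes the notation, and Section 3 states the theorem and recovers the original from it. Section 4 compares the argument with earlier work, and Section 5 concludes. The whole proof is in Appendix A.

## 2 Preliminaries

**Notation.** The random variables $X$, $S$ and $D$ have finite domains $\mathcal X$, $\mathcal S$ and $\mathcal D$. We write $\log$ for the natural logarithm and measure entropy in bits, with $0\log_2 0=0$. The entropy of a bit that equals $1$ with probability $q$ is $\mathrm H_{\rm bin}(q)$. For a positive integer $n$, put

$$b(n)=\log_2\Big(1+\frac{|\mathcal X|-1}{n}\Big).$$

### 2.1 Leakage of an Intermediate Value

For a random variable $C$ with finite domain, let $p_c(x)=\mathbf{Pr}[X=x\mid C=c]$. Then $\mathrm H(X|C)=\mathbf E[-\log_2p_C(X)]$. The leakage of $X$ is

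$$\mathrm I(X;S|D)=\mathrm H(X|D)-\mathrm H(X|S,D),\tag{1}$$

so the two cases of interest are $C=D$ and $C=(S,D)$.

### 2.2 Batches and Their Entropy

**Definition 1** (Batch)**.** A *batch of size $n$ for $X|C$* is a random tuple $(C_0,X_1,\dots,X_n)$ with the following properties. The variable $C_0$ is distributed as $C$. Given $C_0=c$, the samples $X_1,\dots,X_n$ are pairwise independent, and each has distribution $p_c$. The *entropy of the batch* is the plug-in estimate

$$Y=-\sum_{x\in\mathcal X}\hat p(x)\log_2\hat p(x),\qquad\text{where}\quad\hat p(x)=\frac{|\{j:X_j=x\}|}{n}.$$

Since $\hat p$ is a distribution on $\mathcal X$, we always have

$$0\le Y\le\log_2|\mathcal X|.\tag{2}$$

## 3 Bounding the Mutual Information

We first state the bounds and then explain how they contain those of [HCP+24].

### 3.1 Bounds from Independent Batches

The estimator is a weighted sum of batch entropies. These are independent and bounded, so the estimator is close to its mean. The mean of each batch entropy is in turn at most $b(n)$ below the conditional entropy that it estimates, and never above it. Appendix A proves both facts and obtains the following result.

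**Theorem 1.** *Let $X$, $S$ and $D$ be random variables with finite domains, where $|\mathcal X|\ge2$, and let $0<\delta<1$. Let $n_D$, $n_{X|D}$, $n_{S,D}$ and $n_{X|S,D}$ be positive integers. Take $n_D$ batches of size $n_{X|D}$ for $X|D$, with entropies $Y_i$, and $n_{S,D}$ batches of size $n_{X|S,D}$ for $X|(S,D)$, with entropies $Y_i'$. Suppose that all these batches are mutually independent. Put*

$$\widehat{\mathrm I}=\frac1{n_D}\sum_{i=1}^{n_D}Y_i-\frac1{n_{S,D}}\sum_{i=1}^{n_{S,D}}Y_i',$$

*and let $\sigma>0$ be any number with*

$$\sigma^2\ \ge\ \sigma_0^2:=\frac{\log_2^2|\mathcal X|}{4n_D}+\frac{\log_2^2|\mathcal X|}{4n_{S,D}}.$$

*Then the bounds*

$$\mathrm I_{\rm LB}=\widehat{\mathrm I}-b(n_{X|S,D})-\sigma\sqrt{2\log(\delta^{-1})},\qquad
\mathrm I_{\rm UB}=\widehat{\mathrm I}+b(n_{X|D})+\sigma\sqrt{2\log(\delta^{-1})}$$

*satisfy*

$$\mathbf{Pr}\big[\mathrm I_{\rm LB}<\mathrm I(X;S|D)\big]>1-\delta\qquad\text{and}\qquad\mathbf{Pr}\big[\mathrm I_{\rm UB}>\mathrm I(X;S|D)\big]>1-\delta.$$

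### 3.2 Recovering the Original Statements

In the model of [HCP+24], $S$ and $D$ are uniform and independent, every batch is drawn afresh, and its samples are mutually independent given the conditioning value. These are batches in the sense of Definition 1, and $\widehat{\mathrm I}$ is the same estimator. The statement of [HCP+24, Theorem 1] is then Theorem 1 with the choice

$$\sigma^2=\sigma_0^2+\frac{n_{X|D}}{4n_D}\mathrm H_{\rm bin}\big(n_{X|D}^{-1}\big)^2+\frac{n_{X|S,D}}{4n_{S,D}}\mathrm H_{\rm bin}\big(n_{X|S,D}^{-1}\big)^2.\tag{3}$$

For $n_{S,D}=n_D$ and $n_{X|D}=n_{X|S,D}=n_X$, this choice gives the bounds $\widehat{\mathrm I}\pm\varepsilon$ of [HCP+24, Corollary 1], where

$$\varepsilon=b(n_X)+\sqrt{\log(\delta^{-1})\,n_D^{-1}\Big(\log_2^2|\mathcal X|+n_X\mathrm H_{\rm bin}\big(n_X^{-1}\big)^2\Big)}.$$

The choice $\sigma=\sigma_0$ replaces $\varepsilon$ by

$$\varepsilon_0=b(n_X)+\log_2|\mathcal X|\,\sqrt{\log(\delta^{-1})/n_D}.$$

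**Example 1.** Take $|\mathcal X|=2$, $\delta=10^{-3}$, $n_X=14\,500$ and $n_D=1.72\times10^8$, which is the scale of the experiments in [HCP+24]. Then $\varepsilon\approx3.015\times10^{-4}$ and $\varepsilon_0\approx2.999\times10^{-4}$. At this scale the numerical gain is slight.

**Example 2.** Suppose that $X$ is a function of $(S,D)$ and of an independent uniform mask in $\mathbb F_{2^m}$. Fix distinct field elements $a_1,\dots,a_n$, and draw $A,B\in\mathbb F_{2^m}$ independently and uniformly. The masks $A+a_jB$ are uniform and pairwise independent, as in two-point sampling [CG89]. Theorem 1 therefore allows each batch for $X|(S,D)$ to be generated from only two fresh masks.

## 4 Related Work

### 4.1 The Original Proof

The only earlier proof of the theorem that we know of is in [HCP+24, Appendix A]. It splits the error in each of the two conditional entropies into a fluctuation inside the batches, a bias, and a fluctuation between the batches. For the first part, its Lemma 2 computes how far one sample can move the plug-in entropy and applies McDiarmid's inequality. The bias bound is quoted from [Pan03]. For the third part, its Lemma 3 applies McDiarmid's inequality again.

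The four fluctuation terms are then added using the rule for independent sub-Gaussian variables. This step needs an additional conditioning argument, because the two fluctuations of a batch depend on the same conditioning value and need not be independent.

**Comparison to our proof.** Table 1 lists the differences. We never separate the two fluctuations, so the question of their dependence does not arise.

**Table 1:** Ingredients of the two proofs.

| Ingredient | [HCP+24] | This paper |
|---|---|---|
| Decomposition of the error | six terms | mean and deviation |
| Sensitivity of the plug-in entropy | computed | not needed |
| McDiarmid's inequality | cited, used twice | not needed |
| Sum of dependent fluctuations | needed | not needed |
| Exponential tail bound | cited | proved (Lemma 2) |
| Bias bound | cited | proved (Lemma 1) |

The omitted steps are not hidden elsewhere in our argument, since Theorem 1 holds in cases where their conclusion is false. In Example 2, take $n=2^m$ and let $X$ be one bit of the mask. The batch entropy is $0$ if $B=0$ and is $1$ otherwise. It thus falls $1-1/n$ below its mean with probability $1/n$. The sub-Gaussian estimate of [HCP+24, Lemma 2], which is proved for mutually independent samples, would bound this probability by $\exp(-\Omega(n/\log^2n))$.

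### 4.2 Entropy Estimation and Concentration

The use of bounded differences for the plug-in entropy goes back to Antos and Kontoyiannis [AK01]; see also [Pan03]. Satsangi, Whiteson and Oliehoek [SWO16] combine such a concentration bound with Paninski's bias bound to obtain confidence bounds for a conditional entropy. They take a union bound over the conditioning values rather than sampling them.

Our Lemma 1 is a conditional form of [Pan03, Proposition 1]. The usual proof writes the bias as an expected relative entropy and compares it with the $\chi^2$ divergence. We compress that computation into two moments of one likelihood ratio. Singling out one sample and averaging over the others is a familiar device from channel resolvability; see, for example, [HK13].

Our Lemma 2 is Hoeffding's inequality [Hoe63, Theorem 2], with its textbook proof [BLM13, Chapter 2] and one extra sentence for strictness.

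## 5 Conclusion and Future Work

Given independent batches, the confidence bounds behind Quantile depend on only two properties of a batch entropy: its range and its mean. Hadžić et al. ask for bounds that adapt to the observed samples. Since the batch entropies are themselves observed, variance-sensitive inequalities for bounded variables could be applied to them in place of Lemma 2. We have not evaluated the gain on masked circuits.

## A Proof of Theorem 1

### A.1 Mean of a Batch Entropy

**Lemma 1** (Bias)**.** *The entropy $Y$ of a batch of size $n$ for $X|C$ satisfies*

$$0\le\mathrm H(X|C)-\mathbf E[Y]\le b(n).$$

*Proof.* Write $p=p_{C_0}$. Pick $J$ uniformly from $\{1,\dots,n\}$, independently of the batch, and put

$$R=\frac{\hat p(X_J)}{p(X_J)}.$$

Almost surely $0<R<\infty$. Given the batch, $X_J$ has distribution $\hat p$. Given only $C_0$, it has distribution $p$. Hence

$$\mathbf E[\log_2R]=\mathrm H(X|C)-\mathbf E[Y]\qquad\text{and}\qquad\mathbf E[1/R]=\mathbf E\Big[\sum_{x:\,\hat p(x)>0}p(x)\Big]\le1.$$

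Given $(C_0,J,X_J)$, each of the other $n-1$ samples equals $X_J$ with probability $p(X_J)$, by pairwise independence. Also, $\mathbf E[1/p(X_J)\mid C_0]$ is the size of the support of $p$. Therefore

$$\mathbf E[R]=\mathbf E\left[\frac{1+(n-1)\,p(X_J)}{n\,p(X_J)}\right]\le\frac{|\mathcal X|+n-1}{n}.$$

Jensen's inequality now gives

$$0\le-\log_2\mathbf E[1/R]\le\mathbf E[\log_2R]\le\log_2\mathbf E[R]\le b(n).\qquad\square$$

### A.2 Deviation of a Bounded Sum

**Lemma 2** (Hoeffding's inequality)**.** *Let $Z_1,\dots,Z_m$ be independent, where $Z_i$ takes finitely many values in an interval of length $c_i$. Let $T=\sum_i(Z_i-\mathbf E[Z_i])$. If $\sigma,t>0$ and $\sigma^2\ge\frac14\sum_ic_i^2$, then*

$$\mathbf{Pr}[T\ge t]<e^{-t^2/(2\sigma^2)}.$$

*Proof.* The function $\psi_i(\lambda)=\log\mathbf E\big[e^{\lambda(Z_i-\mathbf E[Z_i])}\big]$ satisfies $\psi_i(0)=\psi_i'(0)=0$ and

$$\psi_i''(\lambda)=\frac{\mathbf E[Z_i^2e^{\lambda Z_i}]}{\mathbf E[e^{\lambda Z_i}]}-\left(\frac{\mathbf E[Z_ie^{\lambda Z_i}]}{\mathbf E[e^{\lambda Z_i}]}\right)^2.$$

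This is the variance of $Z_i$ after its distribution is reweighted in proportion to $e^{\lambda Z_i}$. It is at most $c_i^2/4$, because every value of $Z_i$ is within $c_i/2$ of the midpoint of the interval. Thus $\psi_i(\lambda)\le\lambda^2c_i^2/8$, and independence gives $\mathbf E[e^{\lambda T}]\le e^{\lambda^2\sigma^2/2}$.

Take $\lambda=t/\sigma^2$. The indicator of $T\ge t$ is at most $e^{\lambda(T-t)}$. It is strictly smaller when $T<t$, which has positive probability since $\mathbf E[T]=0$. So

$$\mathbf{Pr}[T\ge t]<\mathbf E\big[e^{\lambda(T-t)}\big]\le e^{\lambda^2\sigma^2/2-\lambda t}=e^{-t^2/(2\sigma^2)}.\qquad\square$$

### A.3 Proof of the Confidence Bounds

*Proof of Theorem 1.* Write $\mathrm I=\mathrm I(X;S|D)$, $T=\widehat{\mathrm I}-\mathbf E[\widehat{\mathrm I}]$ and $t=\sigma\sqrt{2\log(\delta^{-1})}>0$. By (1) and Lemma 1, applied to each batch,

$$\mathrm I-b(n_{X|D})\le\mathbf E[\widehat{\mathrm I}]\le\mathrm I+b(n_{X|S,D}).$$

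Hence $\mathrm I_{\rm LB}\ge\mathrm I$ implies $T\ge t$, and $\mathrm I_{\rm UB}\le\mathrm I$ implies $-T\ge t$.

The estimator $\widehat{\mathrm I}$ is the sum of the independent variables $Y_i/n_D$ and $-Y_i'/n_{S,D}$. By (2), they lie in intervals of lengths $(\log_2|\mathcal X|)/n_D$ and $(\log_2|\mathcal X|)/n_{S,D}$, respectively. The squared lengths add up to $4\sigma_0^2\le4\sigma^2$. Lemma 2, applied to these variables and to their negatives, shows that each of the events $T\ge t$ and $-T\ge t$ has probability less than $e^{-t^2/(2\sigma^2)}=\delta$. $\square$

*Remark 1.* The original statement does not mention the conditions $|\mathcal X|\ge2$ and $\delta<1$, but it needs both. If $|\mathcal X|=1$, then $\mathrm I_{\rm LB}=\mathrm I_{\rm UB}=\mathrm I=0$ under (3), so the strict inequalities fail. If $\delta>1$, the square root is not real. If $\delta=1$, take $X=S$ uniform, $D$ constant and $n_{X|D}=1$. Then $\mathrm I_{\rm UB}=\log_2|\mathcal X|=\mathrm I$ with certainty, and the strict inequality fails again.
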